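# Symmetry and the Regularity of Large-Width Binary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby considered two measures of the simplicity of a binary function on an interval: its sample width and its regularity. On the line, a sample that can be fitted with width $\gamma$ can be fitted by a $\gamma$-regular function that shares the symmetries of the sample. We show that in $d$ dimensions, symmetry under permutations and reflections of the coordinates costs a factor of order exactly $\sqrt d$. Every binary function can be made $c\epsilon/\sqrt d$-regular, keeping these symmetries, by changing it only within distance $\epsilon$ of its decision boundary. Conversely, some samples have a fit whose width and regularity are both of order $\gamma$, but no symmetric fit that is $9\gamma/\sqrt d$-regular. On the cube and the torus, $\gamma/\sqrt d$ is the optimal order even when no symmetry is requested. The main tool is a quantitative Morse theorem with optimal dependence on the dimension.

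*Key words:* Binary function classes, Sample width, Regularity, Equivariant learning algorithms

## 1 Introduction

### 1.1 Width, regularity and symmetry

Anthony and Ratsaby [1] describe two senses in which a binary function on an interval can be simple. It has *sample width* at least $\gamma$ if it takes the correct value throughout the $\gamma$-neighborhood of every sample point. It is *$\gamma$-regular* if every point of the domain belongs to a constant run of length $2\gamma$. They treat these as two different learning problems. Later work carried width to other metric spaces [2, 3].

On the line, their Algorithm MW, which switches label midway between oppositely labeled neighbors, has three properties at once. Its output has the greatest possible width $\gamma$. That output is also $\gamma$-regular, since each run contains the $\gamma$-neighborhood of a sample point. Finally, up to the treatment of ties, it has every symmetry of the sample.

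In higher dimensions the nearest-neighbor rule keeps the first and third properties. Its decision boundary has corners, however, so it loses the second. We ask how much regularity a wide classifier can have if it must also respect symmetry. The requirement arises when the features are exchangeable or periodic. It also arises whenever a deterministic learning algorithm ignores the order in which the features are listed.

The answer is that width $\gamma$ guarantees regularity of order $\gamma/\sqrt d$ and, in general, no more. On some samples, giving up the symmetry recovers the whole factor $\sqrt d$.

Regularity in $\mathbb R^d$ is the two-sided rolling ball condition, which is closely tied to Federer's reach [7, 12]. The closest earlier result we know is that of Bungert, García Trillos and Murray [4]. They show that the width error (in their terms, the adversarial risk) has a minimizer with a $C^{1,1/3}$ boundary. This loses no width, but gives no rolling radius. Double offsets [5] give a radius when the distance function is already free of near-critical points at the relevant scale. The quantitative Morse and transversality theorems of [6, 10, 13] remove degeneracies by generic perturbations. Such perturbations need not preserve symmetry, and the constants depend on the dimension in a way that is not tracked.

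### 1.2 Notation

The domain $X$ is $\mathbb R^d$, the cube $[0,B]^d$ or the torus $(\mathbb R/B\mathbb Z)^d$, with the Euclidean distance. We write $U(x,r)$ for the open ball of $X$ with center $x$ and radius $r$. Let $Y=\{-1,1\}$, and put $\operatorname{sgn}(a)=1$ for $a>0$ and $\operatorname{sgn}(a)=-1$ otherwise.

For $h:X\to Y$ and a sample $\zeta=((x_i,y_i))_{i=1}^m$, the *width*, *sample width* and *$\gamma$-width error* are
$$\omega_h(x)=h(x)\operatorname{dist}\big(x,\{z:h(z)\ne h(x)\}\big),\qquad \omega_\zeta(h)=\min_i y_i\omega_h(x_i),$$
$$L^\gamma_\zeta(h)=\frac1m\sum_{i=1}^m\mathbb I\{y_i\omega_h(x_i)<\gamma\}.$$
If $h$ is not constant, $\omega_h$ is Lipschitz. We say that $h$ *fits* $\zeta$ if $h(x_i)=y_i$ for all $i$.

Suppose that the sets $S_+$ and $S_-$ of positive and negative sample points are non-empty and disjoint. The greatest possible sample width is then $\gamma(\zeta)=\frac12\operatorname{dist}(S_+,S_-)$. It is attained by the nearest-neighbor function
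$$h_\zeta(x)=\operatorname{sgn}\big(\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+)\big).$$

**Definition 1** *A function $h:X\to Y$ is $\rho$-regular if for each $x\in X$ there is $z\in X$, at distance at most $\rho$ from $x$, such that $h$ equals $h(x)$ throughout $U(z,\rho)$.*

For $d=1$ this is the notion of [1], except that a run at an end of $[0,B]$ need only have length $\rho$. Moving $z$ towards $x$ shows that a $\rho$-regular function is $\rho'$-regular for all $\rho'<\rho$.

The torus is the quotient of $\mathbb R^d$ by the translations in $B\mathbb Z^d$. The cube is the quotient by the group generated by sign changes of coordinates and translations in $2B\mathbb Z^d$. In both cases the quotient map $q$ takes each open or closed ball onto the corresponding ball of $X$. Hence the *lift* $h\circ q$ has width function $\omega_h\circ q$, and it is $\rho$-regular exactly when $h$ is.

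A *coordinate symmetry* of $\mathbb R^d$ is a map $x\mapsto Sx$, where $S$ is a signed permutation matrix. A coordinate symmetry of the cube or torus is a map induced by $x\mapsto Sx+w$ with $w\in B\mathbb Z^d$. An *absolute* constant depends on nothing, and in particular not on $d$. Constants implied by $O(\cdot)$ are absolute.

## 2 A related problem: samples that lie in a hyperplane

We begin with an easy case, in which no symmetry is required and the dimension costs nothing. It serves as the benchmark for our lower bound. It also introduces two standard lemmas that we need again later.

**Lemma 1** *Let $F:\mathbb R^d\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, and suppose that $|\nabla F|\ge\delta>0$ wherever $F=0$. Then $\operatorname{sgn}(F)$ is $\delta/\Lambda$-regular.*

**Proof.** Put $\rho=\delta/\Lambda$. Let $F(p)=0$ and $\nu=\nabla F(p)/|\nabla F(p)|$. If $v\in U(\rho\nu,\rho)$, then $|v|^2<2\rho\langle\nu,v\rangle$, so
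$$F(p+v)\ge\delta\langle\nu,v\rangle-\Lambda|v|^2/2>0.$$
Thus $F>0$ on $U(p+\rho\nu,\rho)$, and likewise $F<0$ on $U(p-\rho\nu,\rho)$. The second ball verifies Definition 1 at $p$.

Now let $F(x)\neq0$. If $U(x,\rho)$ contains no zero of $F$, take $z=x$. Otherwise let $p$ be a nearest zero. Then $x-p$ is parallel to $\nu$, so $x$ lies in one of the two balls at $p$. □

**Lemma 2** *Let $h:\mathbb R^d\to Y$ be non-constant and let $\epsilon,M>0$. There is $f:\mathbb R^d\to[-M,M]$ such that $f(x)=Mh(x)$ whenever $|\omega_h(x)|\ge\epsilon$. Its gradient is $100M/\epsilon^2$-Lipschitz and has norm at most $20M/\epsilon$. The map $h\mapsto f$ commutes with all isometries.*

**Proof.** We use the theorem of Lasry and Lions [9]. If $u$ is bounded and uniformly continuous and $t>0$, then
$$f(x)=\sup_z\inf_v\Big\{u(v)+\frac{|z-v|^2}{4t}-\frac{|z-x|^2}{2t}\Big\}$$
has a $1/t$-Lipschitz gradient.

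Let $u$ be $2M\omega_h/\epsilon$ truncated to $[-M,M]$, and let $t=\epsilon^2/(100M)$. Then $|f|\le M$. Only points with $|z-v|\le\sqrt{8Mt}$ and $|z-x|\le\sqrt{4Mt}$ affect $f(x)$, and these radii sum to less than $\epsilon/2$. If $|\omega_h(x)|\ge\epsilon$, then $u=Mh(x)$ on $U(x,\epsilon/2)$, and so $f(x)=Mh(x)$. Finally,
$$-M\le f(x-t\nabla f(x))\le M-t|\nabla f(x)|^2/2,$$
which bounds the gradient. □

**Theorem 1** *Suppose that the points of $\zeta$ lie in a proper linear subspace of $\mathbb R^d$, and that $\gamma(\zeta)\ge\gamma>0$. Then some $\gamma/100$-regular function has sample width at least $\gamma/21$ on $\zeta$.*

**Proof.** Let $\theta$ be a unit vector orthogonal to the subspace. Apply Lemma 2 to $h_\zeta$ with $\epsilon=M=\gamma$, and put
$$F(x)=f(x-\langle x,\theta\rangle\theta)+\langle x,\theta\rangle .$$
Then $1\le|\nabla F|\le21$, the gradient is $100/\gamma$-Lipschitz, and $F(x_i)=y_i\gamma$. By Lemma 1, $\operatorname{sgn}(F)$ is as required. □

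This construction chooses between $\theta$ and $-\theta$, which the sample does not distinguish. Theorem 3 shows that some such choice is necessary.

## 3 Bounding symmetric regularity in terms of width

### 3.1 The main theorems

**Theorem 2** *There is an absolute constant $c\in(0,1)$ with the following property. Let $X$ be $\mathbb R^d$, a cube or a torus, and let $\epsilon>0$. To every $h:X\to Y$ one can assign a function $\mathcal R_\epsilon h:X\to Y$ such that*

1. *$\mathcal R_\epsilon h$ is $c\epsilon/\sqrt d$-regular;*
2. *$\mathcal R_\epsilon h(x)=h(x)$ whenever $|\omega_h(x)|\ge\epsilon$;*
3. *$\mathcal R_\epsilon(h\circ\phi)=(\mathcal R_\epsilon h)\circ\phi$ for every coordinate symmetry $\phi$ of $X$.*

Nothing is assumed about $h$. By part 3, if $h$ is invariant under a group of coordinate symmetries, then so is $\mathcal R_\epsilon h$. If $y\omega_h(x)\ge\gamma>\epsilon$, then $y\omega_h\ge\epsilon$ on $U(x,\gamma-\epsilon)$. So part 2 gives, for every sample $\zeta$ and every $\gamma>\epsilon$,
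$$L_\zeta^{\gamma-\epsilon}(\mathcal R_\epsilon h)\le L^\gamma_\zeta(h). \tag{1}$$

The next result shows that the factor $\sqrt d$ is necessary, and that symmetry alone can account for it.

**Theorem 3** *Let $d\ge6$ and $\gamma>0$. There are a group $\Gamma$ of coordinate permutations and a $\Gamma$-invariant sample $\zeta$ in $\mathbb R^d$, with $\gamma(\zeta)\ge\gamma$, such that*

1. *some $\gamma/100$-regular function has sample width at least $\gamma/21$ on $\zeta$;*
2. *no $\Gamma$-invariant function that fits $\zeta$ is $9\gamma/\sqrt d$-regular.*

### 3.2 Proof of Theorem 2

#### Overview

Rescale so that $\epsilon$ is a large multiple of $\sqrt d$. Lemma 2 then represents $h$ by a function $f$ with amplitude of order $d$ and small second derivatives. To apply Lemma 1 we must keep the zero set away from the near-critical points of $f$, and these can form a large connected set. We therefore replace $f$ by a function whose critical points are uniformly isolated. These can then be treated one at a time.

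Adding $\sum_j\cos x_j$ to $f$ would do this if every partial derivative of $f$ were small. But a partial derivative can be of order $\sqrt d$, and degenerate critical points appear as it passes through $1$. So we first build, in one variable, an oscillating substitute for the linear function $s\mapsto\lambda s$ whose critical points never degenerate as $\lambda$ varies. We then use it in every coordinate, with slopes chosen by a fixed-point equation.

#### The related family of functions on the line

Subscripts on $G$ and $\tau$ denote partial derivatives.

**Lemma 3** *Let $\sigma=1/100$. There are an absolute constant $K\ge2$ and a $C^1$ function $G(s,\lambda)$ on $\mathbb R^2$ such that*

*(i) $G_s$ and $G_\lambda$ are $K$-Lipschitz in each variable;*

*(ii) $|G(s,0)|\le2$ and $|G_\lambda(s,0)-s|\le1$;*

*(iii) if $|G_s(s,\lambda)|\le\sigma$ and $|s'-s|\le\sigma$, then $|G_s(s',\lambda)-G_s(s,\lambda)|\ge2\sigma|s'-s|$;*

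*(iv) $G(-s,-\lambda)=G(s,\lambda)$, and $G(s+T,\lambda)=G(s,\lambda)+T\lambda$ whenever $T\ge2$ is a power of two and $|\lambda|\le T$.*

**Proof.** We prescribe the critical points $a_n(\lambda)$ and critical values $c_n(\lambda)$ of $G(\cdot,\lambda)$, for $n\in\mathbb Z$, and interpolate between them. When $|\lambda|$ is about $2^k$, the net rise or fall is concentrated in about one gap out of every $2^k$. Those gaps are lengthened to keep the second derivative bounded.

*A partition of unity.* Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Put $\beta_0(\lambda)=\cos\vartheta(|\lambda|)$ and, for $k\ge1$,
$$\beta_k(\lambda)=\sin\vartheta(\lambda/2^{k-1})\,\cos\vartheta(\lambda/2^k),\qquad \beta_{-k}(\lambda)=\beta_k(-\lambda).$$
Then $\sum_k\beta_k^2=1$, $\beta_k'=O(2^{-|k|})$ and $\beta_k''=O(4^{-|k|})$.

Call the index $0$ *active* if $|\lambda|<2$. Call $k\ne0$ active if $\lambda$ has the sign of $k$ and $2^{|k|-1}<|\lambda|<2^{|k|+1}$. At most two indices are active at any $\lambda$. For all the others, $\beta_k$ vanishes at $\lambda$ together with its derivatives.

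*Critical points and values.* Let $R_k(n)$ be $n$ rounded to a multiple of $2^{|k|}$, upwards if $k\ge0$ and downwards if $k<0$. Put $e_k(n)=R_k(n+1)-R_k(n)$. Then $e_0(n)=1$. For $k\neq0$, $e_k(n)$ is either $0$ or $2^{|k|}$, and it can be non-zero only when $(-1)^n$ is the sign of $k$. Define
$$a_n(\lambda)=n+\frac12\sum_k\beta_k(\lambda)\,(R_k(n)-n),\qquad c_n(\lambda)=-2(-1)^n+\lambda\sum_k\beta_k(\lambda)^2R_k(n).$$
Write
$$\ell_n=a_{n+1}-a_n,\qquad \Delta_n=c_{n+1}-c_n,\qquad b_n=\sum_{k\ne0}\beta_ke_k(n).$$
Since $\sum_k\beta_k\le\sqrt2$,
$$\tfrac14(1+b_n)\le\ell_n\le1+b_n\le1+4|\lambda|. \tag{2}$$
The sign property of $e_k(n)$ gives
$$(-1)^n\Delta_n=4+(-1)^n\lambda\beta_0^2+\sum_{k\ne0}|\lambda|\beta_k^2e_k(n).$$
Here $|\lambda\beta_0^2|\le2$. Each term of the last sum lies between $\frac12(\beta_ke_k(n))^2$ and $2(\beta_ke_k(n))^2$, and at most two terms are non-zero. Hence $2+b_n^2/4\le(-1)^n\Delta_n\le6+2b_n^2$. By (2),
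$$\ell_n^2/8\le(-1)^n\Delta_n\le96\,\ell_n^2. \tag{3}$$

We also have the following bounds on derivatives in $\lambda$:
$$a_n',\ \ell_n'=O(1),\qquad a_n'',\ \ell_n''=O(1/\ell_n),\qquad c_n'',\ \Delta_n''=O(1),\qquad\Delta_n'=O(\ell_n). \tag{4}$$
To see these, recall that $|R_k(n)-n|\le2^{|k|}$ and that $2^{|k|}$ is of order $1+|\lambda|$ for active $k$. This gives the first pair. It also gives $a_n''=O(1/(1+|\lambda|))$ for every $n$, and then (2) gives the second pair. The third follows from
$$c_n''=\sum_k(\lambda\beta_k^2)''\,(R_k(n)-n),\qquad(\lambda\beta_k^2)''=O(2^{-|k|}).$$
For the last, $\Delta_n'=\sum_k(\beta_k+2\lambda\beta_k')\beta_ke_k(n)=O(1+b_n)$.

*Interpolation.* Let $Q(\tau)=3\tau^2-2\tau^3$. The strips $a_n(\lambda)\le s\le a_{n+1}(\lambda)$ cover the plane, by (2). On the $n$th strip define
$$G(s,\lambda)=c_n+\Delta_nQ(\tau),\qquad\tau=(s-a_n)/\ell_n .$$
On the curve $s=a_n(\lambda)$, the formulas from both sides give $G=c_n$, $G_s=0$ and $G_\lambda=c_n'$. So $G$ is $C^1$. Within a strip, $\tau_{ss}=0$ and
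$$\tau_s=\frac1{\ell_n},\qquad\tau_\lambda=-\frac{a_n'+\tau\ell_n'}{\ell_n},\qquad\tau_{s\lambda}=-\frac{\ell_n'}{\ell_n^2},\qquad\tau_{\lambda\lambda}=-\frac{a_n''+\tau\ell_n''+2\tau_\lambda\ell_n'}{\ell_n}.$$
By (4), the first derivatives of $\tau$ are $O(1/\ell_n)$ and the second derivatives are $O(1/\ell_n^2)$. By (3) and (4), all second derivatives of $G$ are then $O(1)$ on each closed strip. The gradient of $G$ is continuous, and each point has a neighborhood covered by two strips. So the Dini derivatives of $G_s$ and $G_\lambda$ are uniformly bounded, which proves (i).

For $|\lambda|\le1$ we have $a_n=n$ and $c_n=-2(-1)^n+\lambda n$. This gives (ii).

For (iii), note that
$$G_s=6\Delta_n\tau(1-\tau)/\ell_n,\qquad G_{ss}=6\Delta_n(1-2\tau)/\ell_n^2.$$
By (3), $|G_s|\ge\frac38\min_n|s-a_n|$. Under the hypotheses of (iii), both $s$ and $s'$ are therefore within $1/16$ of one point $a_n$. The two adjacent gaps have length at least $1/4$. So (3) gives $(-1)^nG_{ss}\ge3/8$ within that distance on either side of $a_n$, and (iii) follows.

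Finally, $R_{-k}(-n)=-R_k(n)$ implies $a_{-n}(-\lambda)=-a_n(\lambda)$ and $c_{-n}(-\lambda)=c_n(\lambda)$. Together with $Q(1-\tau)=1-Q(\tau)$, this gives the first identity in (iv). If $|\lambda|\le T$, then $2^{|k|}$ divides $T$ for every active $k$. Hence $a_{n+T}=a_n+T$ and $c_{n+T}=c_n+T\lambda$, which gives the second. □

#### Isolating the critical points

**Theorem 4** *There are absolute constants $\eta,\kappa\in(0,1)$ and $\Lambda\ge1$ with the following property. Suppose that $f:\mathbb R^d\to\mathbb R$ has an $\eta$-Lipschitz gradient and that $|\nabla f|\le\sqrt d$. Then one can assign to $f$ a function $F:\mathbb R^d\to\mathbb R$ such that*

*(a) $|F-f|\le\Lambda d$;*

*(b) $\nabla F$ is $\Lambda$-Lipschitz;*

*(c) distinct points of the critical set $\Sigma$ of $F$ are at least $\kappa$ apart, and $|\nabla F(x)|\ge\kappa\min\{1,\operatorname{dist}(x,\Sigma)\}$ for all $x$;*

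*(d) the assignment commutes with $\phi(x)=Sx+w$, where $S$ is a signed permutation matrix, in each of two cases: when $w=0$, and when $w\in T\mathbb Z^d$ for a power of two $T\ge2$ such that $|\partial_jf|<T$ everywhere for all $j$.*

We define $F$ as a stationary value over auxiliary variables. This device is borrowed from the composition of generating functions in symplectic geometry (see [11]).

**Proof.** Put $\eta=\sigma/(2K^2)$, $\Lambda=4K$ and $\kappa=\sigma^2/(5\Lambda)$. For $x,\lambda\in\mathbb R^d$, let $\mathbf G(x,\lambda)=\sum_jG(x_j,\lambda_j)$. By Lemma 3(i), the maps $\nabla_x\mathbf G$ and $\nabla_\lambda\mathbf G$ are $K$-Lipschitz in each vector variable.

Given $x$, consider the equations
$$\lambda=\nabla f(z),\qquad z=\nabla_\lambda\mathbf G(x,\lambda). \tag{5}$$
The map $z\mapsto\nabla_\lambda\mathbf G(x,\nabla f(z))$ is a contraction, with constant $K\eta\le1/2$. So (5) has a unique solution $(z,\lambda)$. If $(z',\lambda')$ is the solution for $x'$, then $|z'-z|\le K|x'-x|+\frac12|z'-z|$. Therefore
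$$|z'-z|\le2K|x'-x|,\qquad|\lambda'-\lambda|\le(\sigma/K)|x'-x|. \tag{6}$$
Define
$$F(x)=f(z)-\langle\lambda,z\rangle+\mathbf G(x,\lambda).$$
The right-hand side is a $C^1$ function of $(x,z,\lambda)$, and (5) says that its derivatives in $z$ and $\lambda$ vanish. In view of (6), $F$ is differentiable, with
$$\nabla F(x)=\big(G_s(x_j,\lambda_j)\big)_{j=1}^d. \tag{7}$$
By (6), this gradient is $(K+\sigma)$-Lipschitz, which proves (b).

Lemma 3(i) and (ii) give $|z_j-x_j|\le1+K|\lambda_j|$. Since $|\lambda|\le\sqrt d$, we get $|z-x|\le2K\sqrt d$, and so $|f(z)-f(x)|\le2Kd$. They also give
$$|G(x_j,\lambda_j)-\lambda_jG_\lambda(x_j,\lambda_j)|\le2+K\lambda_j^2/2 .$$
Summing over $j$ shows that $|F(x)-f(z)|\le2Kd$. This proves (a).

For (c), suppose that $|\nabla F(x)|\le\sigma$ and $|x'-x|\le\sigma$. By (7), Lemma 3(iii) applies in every coordinate. Thus changing $x$ to $x'$ in (7), with $\lambda$ fixed, moves that vector by at least $2\sigma|x'-x|$. By (6), changing $\lambda$ to $\lambda'$ then moves it by at most $\sigma|x'-x|$. Hence
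$$|\nabla F(x')-\nabla F(x)|\ge\sigma|x'-x|. \tag{8}$$
In particular, distinct critical points are more than $\sigma$ apart.

It remains to consider a point $x$ with $|\nabla F(x)|\le\kappa$. Let $D$ be the closed ball of radius $\sigma/(2\Lambda)$ about $x$. On $D$ we have $|\nabla F|\le\sigma$, so (8) holds for every pair of its points. Thus $\nabla F$ is injective on $D$, and by invariance of domain it is an open map on the interior. On the boundary of $D$,
$$|\nabla F|\ge\sigma^2/(2\Lambda)-\kappa>\kappa.$$
So $|\nabla F|$ attains its minimum over $D$ at an interior point $p$, and openness forces $\nabla F(p)=0$. Now (8) gives $|\nabla F(x)|\ge\sigma|x-p|$, which proves (c).

For (d), Lemma 3(iv) gives
$$\mathbf G(\phi x,S\lambda)=\mathbf G(x,\lambda)+\langle w,S\lambda\rangle .$$
This holds for all $\lambda$ in the first case and for $\lambda\in(-T,T)^d$ in the second. Differentiating in $\lambda$ shows that, if $(z,\lambda)$ solves (5) for $f$ at $x$, then $(\phi z,S\lambda)$ solves it for $f\circ\phi^{-1}$ at $\phi x$. The two values of $F$ agree, because the terms $\langle w,S\lambda\rangle$ cancel. □

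#### Final steps

If $h$ is constant, let $\mathcal R_\epsilon h=h$. Otherwise put $C_0=40\Lambda/\sqrt\eta$, and rescale so that
$$C_0\sqrt d\le\epsilon<2C_0\sqrt d .$$
On $\mathbb R^d$ take $\epsilon=C_0\sqrt d$. On the cube or torus, choose the scale in this range for which $B$ is an integer power of two. If $B\le1$, the diameter of $X$ is less than $\epsilon$, so part 2 is vacuous and we take $\mathcal R_\epsilon h\equiv1$. If $B\ge2$, replace $h$ by its lift to $\mathbb R^d$.

Apply Lemma 2 with $M=2\Lambda d$. By the choice of $C_0$, the resulting $f$ satisfies the hypotheses of Theorem 4. Let $F$ and $\Sigma$ be as in that theorem.

We now move the critical values away from zero with bump functions, as in [10]. Fix a smooth function $\chi(x)=\psi(|x|^2)$ with values in $[0,1]$, equal to $1$ for $|x|\le\kappa/8$ and to $0$ for $|x|\ge\kappa/4$. With $\psi$ fixed, the norm of $\nabla\chi$ and the operator norm of $\nabla^2\chi$ are bounded independently of $d$. So there is an absolute constant $\alpha\in(0,1)$ with $\alpha|\nabla\chi|\le\kappa^2/16$ and $\alpha\|\nabla^2\chi\|\le1$. Put
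$$\tilde F(x)=F(x)+\alpha\sum_{p\in\Sigma}\operatorname{sgn}(F(p))\,\chi(x-p),\qquad \mathcal R_\epsilon h=\operatorname{sgn}(\tilde F).$$
The bumps have disjoint supports. Hence $|\tilde F-f|\le\Lambda d+\alpha<M$, which gives part 2.

The gradient of $\tilde F$ is $(\Lambda+1)$-Lipschitz. Wherever a bump has non-zero gradient, (c) gives $|\nabla F|\ge\kappa^2/8$. So $|\nabla\tilde F|\ge|\nabla F|/2$ everywhere.

Let $r=\min\{\kappa/8,\sqrt{\alpha/\Lambda}\}$. If $p\in\Sigma$ and $|x-p|\le r$, then $|F(x)-F(p)|\le\alpha/2$, and so $|\tilde F(x)|\ge\alpha/2$. Every zero of $\tilde F$ is therefore at distance more than $r$ from $\Sigma$, and $|\nabla\tilde F|\ge\kappa r/2$ there. By Lemma 1, $\mathcal R_\epsilon h$ is $\rho_0$-regular, where $\rho_0=\kappa r/(2\Lambda+2)$ is absolute. This gives part 1 with $c=\rho_0/(2C_0)$.

The steps $h\mapsto f$ and $F\mapsto\tilde F$ commute with all isometries, so on $\mathbb R^d$ part 3 follows from (d). For the cube and torus, $f$ has period $2B$ in each coordinate. Thus $\partial_jf$ vanishes within distance $B$ of every point, and $|\partial_jf|\le\eta B<B$. So (d) applies with $T=B$, and the whole construction commutes with every map $x\mapsto Sx+w$, $w\in B\mathbb Z^d$. It follows that $\operatorname{sgn}(\tilde F)$ is the lift of a function on $X$, and that this function satisfies all three parts. □

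#### Optimality of the Morse approximation

The error of order $d$ in Theorem 4 cannot be reduced, even for $f=0$ and even if (d) is dropped. The proof is a quantitative form of the classical Lusternik–Schnirelmann argument.

**Theorem 5** *If a bounded function $F:\mathbb R^d\to\mathbb R$ satisfies (b) and (c) of Theorem 4, for any constants $\Lambda>0$ and $0<\kappa\le1$, then $\sup F-\inf F\ge\kappa^4d/(8\Lambda)$.*

**Proof.** The continuous map $\Psi(x)=x-\nabla F(x)/\Lambda$ decreases $F$ by at least $|\nabla F(x)|^2/(2\Lambda)$. Since $F$ is bounded, $\Psi$ moves points by a bounded distance. The balls $U(p,\kappa/2)$, $p\in\Sigma$, are disjoint, and outside them the decrease is at least $\kappa^4/(8\Lambda)$.

Suppose that the conclusion fails. Then, for every $x$, one of $x,\Psi(x),\dots,\Psi^{d-1}(x)$ lies in one of these balls. So the sets
$$(\Psi^i)^{-1}\big(U(p,\kappa/2)\big),\qquad 0\le i<d,\quad p\in\Sigma,$$
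form an open cover of $\mathbb R^d$. Their diameters are uniformly bounded, and no point lies in more than $d$ of them.

Lebesgue's covering theorem [8] says that if finitely many open sets cover a $d$-dimensional cube, and none meets two opposite faces, then some point lies in $d+1$ of them. Applying it to a large cube gives a contradiction. □

### 3.3 Proof of Theorem 3

The obstruction comes from nearest-point maps. The following fact is standard in the theory of reach [7, 12], and we include a proof for our definition.

**Lemma 4** *Let $g:\mathbb R^d\to Y$ be non-constant and $\rho$-regular, and let $C_\pm=\{x:\pm\omega_g(x)\ge\rho\}$. Every $x$ with $\operatorname{dist}(x,C_+)<2\rho$ has a unique nearest point $\pi(x)$ in $C_+$. The map $\pi$ is continuous, and any isometry that preserves $g$ and fixes $x$ also fixes $\pi(x)$.*

**Proof.** The sets $C_\pm$ are closed, non-empty and at least $2\rho$ apart. Each point with label $\pm1$ is within $\rho$ of $C_\pm$.

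Let $0<\operatorname{dist}(x,C_+)<2\rho$. Then $x\notin C_+\cup C_-$, so $s=|\omega_g(x)|<\rho$. There is a point $p$ at distance $s$ from $x$ that lies in the closures of both classes. It is within $\rho$ of some $z_+\in C_+$ and some $z_-\in C_-$. Hence $|z_+-z_-|=2\rho$, and $p$ is their midpoint.

If $s>0$ and $g(x)=\pm1$, the balls $U(x,s)$ and $U(z_\mp,\rho)$ are disjoint and have the common boundary point $p$. So, whether or not $s=0$, the point $x$ lies strictly between $z_+$ and $z_-$ on the segment joining them.

Any $z\in C_+$ with $|x-z|\le|x-z_+|$ now satisfies
$$2\rho\le|z-z_-|\le|z-x|+|x-z_-|\le2\rho ,$$
which forces $z=z_+$. The remaining assertions follow from uniqueness. □

**Proof of Theorem 3.** Put $n=\lfloor(d-2)/4\rfloor$, so that $n\ge d/9$. Put $\rho=9\gamma/\sqrt d$ and $t=\gamma\sqrt{2/n}$. Let $\Gamma$ consist of the permutations that preserve the set of the first $4n$ coordinates. Let $H$ be the subspace on which the remaining coordinates are all equal. There are at least two of these, so $H\neq\mathbb R^d$.

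Let $S_+$ consist of the points whose first $4n$ coordinates are $\pm t$, with $2n$ of each sign, and whose other coordinates are zero. Consider the compact shell
$$D=\{x\in H:2\gamma\le\operatorname{dist}(x,S_+)\le2\gamma+4\rho\}.$$
Let $S_-$ be a finite $\Gamma$-invariant subset of $D$ such that every point of $D$ is at distance less than $\rho$ from $S_-$. These two sets define $\zeta$. We have $\gamma(\zeta)\ge\gamma$, and Theorem 1 gives part 1.

Suppose that $g$ is $\Gamma$-invariant, $\rho$-regular and fits $\zeta$. By the choice of $S_-$, the set $C_+$ is disjoint from $D$.

For $n\le k\le2n$, let $E_k$ consist of the points of $H$ whose first $k$ coordinates share one value and whose next $4n-k$ coordinates share one value. This is the fixed space of a subgroup of $\Gamma$. So $\pi$, wherever it is defined, maps $E_k$ into itself.

We claim that, for $k=2n,2n-1,\dots,n$, some $x\in C_+\cap E_k$ satisfies $\operatorname{dist}(x,S_+)<2\gamma$.

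For $k=2n$, take $p\in S_+\cap E_{2n}$ and $x=\pi(p)$. Then $|x-p|\le\rho$ and $x\notin D$, so the claim holds.

Suppose that it holds for some $k>n$. Let $u$ and $v$ be the values of $x$ on its first two blocks. The points of $S_+$ have norm $2\sqrt2\,\gamma$, so $|x|<5\gamma$. By the Cauchy–Schwarz inequality,
$$|u-v|\le|x|\sqrt{\frac1k+\frac1{4n-k}}<5\gamma\sqrt{\frac4{3n}}<2\rho .$$
Change the $k$th coordinate of $x$ from $u$ to $v$, obtaining $x'\in E_{k-1}$. Then $\pi(x')$ is defined, lies in $C_+\cap E_{k-1}$, and is within $4\rho$ of $x$. It is not in $D$, so its distance from $S_+$ is less than $2\gamma$. This proves the claim.

But a point of $E_n$ is constant on a block of $3n$ coordinates, and on that block every point of $S_+$ has at least $n$ entries of each sign. The squared distance between the two points is therefore at least $2nt^2=4\gamma^2$. This contradicts the claim for $k=n$. □

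### 3.4 Two special cases: the cube and the torus

The lift of a function on the cube or torus is automatically symmetric. On these domains, therefore, the loss occurs with no assumption on the classifier.

**Theorem 6** *Let $c$ be the constant of Theorem 2.*

1. *On the cube or the torus, every sample with $\gamma(\zeta)=\gamma>0$ is fitted, with sample width at least $\gamma/2$, by a $c\gamma/(2\sqrt d)$-regular function.*
2. *On the cube, for every $0<\gamma\le B\sqrt d/2$, some sample with $\gamma(\zeta)=\gamma$ is fitted by no $2\gamma/\sqrt d$-regular function.*
3. *On the torus, every non-constant $\rho$-regular function has $\rho\le B/4$. In particular, two oppositely labeled points at maximal distance have $\gamma(\zeta)=B\sqrt d/4$, and they are fitted by no $\rho$-regular function with $\rho>\gamma(\zeta)/\sqrt d$.*

The range in part 2 contains every positive value that $\gamma(\zeta)$ can take on the cube.

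**Proof.** For part 1, take $\mathcal R_{\gamma/2}h_\zeta$ and use (1).

For part 2, put $\rho=2\gamma/\sqrt d$ and $p=(\rho,\dots,\rho)$, and let $D=\{x\in X:|x-p|\ge2\gamma\}$. Take $S_+=\{p\}$. Let $S_-$ be a finite subset of $D$ that contains the origin and is at distance less than $\rho$ from every point of $D$. Then $\gamma(\zeta)=\gamma$.

Suppose that a $\rho$-regular function fits $\zeta$, and apply Lemma 4 to its lift. The set $C_+\cap X$ is non-empty and disjoint from $D$. Choose a point $x$ in it with as many zero coordinates as possible. Since $|x-p|^2<d\rho^2$, some coordinate satisfies $0<x_j<2\rho$. Setting that coordinate to zero gives a point $x'$ in the domain of $\pi$.

Sign changes preserve the lift, so $\pi(x')$ vanishes in every coordinate in which $x'$ does. Then $q(\pi(x'))$ is a point of $C_+\cap X$ with more zero coordinates than $x$, a contradiction.

For part 3, suppose that $\rho>B/4$, and again apply Lemma 4 to the lift. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. By periodicity, $\operatorname{dist}(z+s\mathbf e_j,C_+)\le B/2<2\rho$ for all $z\in C_+$ and $s\in\mathbb R$. Fix $z_0\in C_+$, and for $t\in\mathbb R^d$ define
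$$z_j=\pi(z_{j-1}+t_j\mathbf e_j)\quad(1\le j\le d),\qquad\Phi(t)=z_d .$$
The map $\Phi:\mathbb R^d\to C_+$ is continuous, and $|\Phi(t)-z_0-t|\le dB/2$. For any $w\in\mathbb R^d$, the bounded continuous map $t\mapsto t-\Phi(t)+w$ has a fixed point, by Brouwer's theorem. So $\Phi$ maps onto $\mathbb R^d$. Then $C_+=\mathbb R^d$ and the function is constant, a contradiction. □

## 4 Implications for learning algorithms

### 4.1 Algorithms that treat the features alike

**Definition 2** *A deterministic learning algorithm on $\mathbb R^d$ is equivariant if its output does not depend on the order of the examples, and if permuting the coordinates of the sample permutes those of the output in the same way. The strength of a function $g$ on $\zeta$ is the supremum of the numbers $r>0$ for which $g$ is $r$-regular and $\omega_\zeta(g)\ge r$, or zero if there are none.*

The nearest-neighbor rule is equivariant. So is any deterministic rule that ignores the order of the examples and uses only distances or inner products. No function has strength greater than $\gamma(\zeta)$, and on the line Algorithm MW attains this value. The following is a counterpart in $d$ dimensions.

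**Algorithm RW:**

**Input:** A sample $\zeta$ with $S_+$ and $S_-$ non-empty and disjoint.

1. Form the nearest-neighbor function $h_\zeta$, and put $\epsilon=\gamma(\zeta)/2$.
2. After rescaling, smooth its width function as in Lemma 2, obtaining $f$.
3. Form $F$ from equations (5), and shift its critical values to obtain $\tilde F$.

**Output:** $\mathcal R_\epsilon h_\zeta=\operatorname{sgn}(\tilde F)$.

**Theorem 7** *Algorithm RW is equivariant, and on every input its output has at least $c/(2\sqrt d)$ times the greatest possible strength. For each $d\ge6$ there is an input on which every equivariant algorithm attains at most $900/\sqrt d$ times the greatest possible strength.*

**Proof.** By Theorem 2 and (1), the algorithm is equivariant and its output has strength at least $c\gamma(\zeta)/(2\sqrt d)$. On the sample of Theorem 3, some function has strength at least $\gamma/100$. The output of an equivariant algorithm on that sample is $\Gamma$-invariant, so its strength is at most $9\gamma/\sqrt d$. □

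### 4.2 Generalization error

For $d\ge2$, regularity alone gives no distribution-free error bound. Letting $M\to0$ in the proof of Theorem 1 shows that, for any $\rho$, the $\rho$-regular functions shatter every finite subset of a hyperplane. It is therefore important that Theorem 2 retains width.

Write $L(h)$ for the generalization error. Suppose that a bound
$$L(h)<L_\zeta^\gamma(h)+E(m,\gamma,\delta)$$
holds with probability at least $1-\delta$ for all measurable $h$ and all $\gamma$. Bounds of this form are the subject of [1, 2, 3]. By (1), on the same event,
$$L(\mathcal R_{\gamma/2}h)<L_\zeta^\gamma(h)+E(m,\gamma/2,\delta).$$
So a hypothesis chosen by width-based model selection, even from a noisy sample, can be replaced by a $c\gamma/(2\sqrt d)$-regular one with the same coordinate symmetries. The only change in its error bound is that $\gamma$ is halved in the complexity term.

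## 5 Conclusions and further work

On the line, width, regularity and symmetry can be obtained together at no cost. In $d$ dimensions they can be obtained together if the regularity radius is reduced by a factor of order $\sqrt d$. This factor is optimal for permutation-invariant classifiers on $\mathbb R^d$, for equivariant algorithms, and for arbitrary classifiers on the cube and the torus.

The results have three limitations. The lower bound on $\mathbb R^d$ does not apply to algorithms that break symmetry, for instance by randomization, and we make no claim of optimality for those. Our construction gives up a fraction of the width, which can be made small at a proportional cost in regularity. Finally, Theorem 2 covers coordinate symmetries only. It would be interesting to know whether the factor $\sqrt d$ still suffices for classifiers that must be invariant under an arbitrary group of isometries.
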